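# One-Sided Conditions: Syntactic Confluence Criteria without Normality for Positive/Negative-Conditional Term Rewriting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Syntactic confluence criteria for non-terminating rule systems with join conditions usually ask for some form of normality. We call a condition equation *one-sided* if one of its sides contains no general variable of the rule's left-hand side. That side may be reducible and need not have a normal form. We show that Wirth's criteria for left-linear systems with complementary critical peaks, and with a confluent and conservative constructor sub-system, extend to one-sided equations, provided that the complementary literals are suitably aligned. In particular, an orthogonal join system without extra variables in right-hand sides is confluent if one side of each condition shares no variable with the left-hand side. Such a system need not be level confluent. As a consequence, replacing each condition $u=v$ by the logically equivalent $u=Z,\ v=Z$ makes every orthogonal join system without such extra variables confluent, and yields exactly its semi-equational reduction relation. Conversely, every equation between distinct terms over non-constructor symbols that has general variables on both sides, and no extra variables, destroys confluence of some orthogonal system. It also destroys confluence of some terminating left-linear system whose critical peaks are complementary overlays.

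## 1 Introduction and Overview

When conditions are tested by joinability, a left-linear rule system without critical pairs may fail to be confluent (Bergstra & Klop (1986)). The classical remedy is *normality*: one side of each condition equation must be an irreducible ground term. Wirth (1995) weakens this to *quasi-normality*, which also admits equations that contain constructor variables only, and equations $u=v$ accompanied by a literal $\mathrm{Def}\,v$. In his § 12 he concludes that some requirement of this kind is indispensable without termination. Three problems remain:

1. Normality makes two demands on a side of an equation: it must be independent of the redex, and it must be evaluated. The counterexample of Bergstra & Klop violates both. Is the second one needed?
2. Adding $\mathrm{Def}\,v$ makes any equation quasi-normal, but changes the meaning of the rule. Is there a repair that preserves the meaning?
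3. Terminating systems without critical pairs are confluent without any normality (Dershowitz &al. (1988)). Does this remain so when there are critical pairs, but with complementary conditions?

**Example 1.1** Let $x$ be a constructor variable and $L$ a general variable.

$$\mathsf{from}(x)=\mathsf{cons}(x,\mathsf{from}(\mathsf s(x)))\qquad\qquad \mathsf{counts}(L,x)=\mathsf{true}\ \longleftarrow\ L=\mathsf{from}(x)$$

This system is neither terminating nor quasi-normal, and the literal $\mathrm{Def}\,\mathsf{from}(x)$ would disable its second rule. But the side $\mathsf{from}(x)$ is not affected by reductions inside $L$.

For the critical peaks admitted in Theorem 5.1, such independence turns out to be enough. For single equations without extra variables over non-constructor symbols, Theorem 4.4 shows that it is also necessary. For the second problem, one auxiliary variable per equation suffices when the system is orthogonal (Theorem 5.3). The answer to the third is negative (Example 4.2).

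The closest earlier results are Theorems 13.3 and 13.4 of Wirth (1995); cf. also Wirth (2009). Other extensions of the theorem of Bergstra & Klop treat extra variables in right-hand sides (Suzuki &al. (1995)), infeasible overlaps (Sternagel & Sternagel (2016)), closed critical pairs (Haga &al. (2023)), and the combination with $\beta$-reduction (Blanqui &al. (2010)). For join conditions, these results establish level or shallow confluence. Our Example 3.3 has neither property. The framework of Gutiérrez &al. (2024) admits arbitrary conditions, but generates conditional variable pairs whose joinability must be shown separately. Our criterion has no such obligation. On the other hand, we do not treat oriented conditions. Moreover, an extra variable in a right-hand side makes the rule overlap with itself, and our criterion usually rejects this overlap.

Some of our ingredients are known. The parallel moves argument is that of Huet (1980). That conditions which are preserved by reduction do no harm goes back to O'Donnell (1977) and Bergstra & Klop (1986). Conditions that link variables of the left-hand side to extra variables occur in Toyama & Oyamaguchi (1995), who test them by convertibility. The new points are to leave the reductions of one side out of the depth of a step, and a greatest fixed point construction that reconciles this with negative literals.

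Sections 2 and 3 contain the definitions, § 4 the counterexamples, and § 5 the criteria. The proofs are in B. The following known confluence theorems are generalized:

**No Critical Pairs + Left-Linear + Normal:** The confluence statement of Theorem 3.5 in Bergstra & Klop (1986), by Corollary 5.2.

**Complementary + Left-Linear + Def-Literals:** Theorems 13.3 and 13.4 in Wirth (1995), by Theorem 5.1.

**Parallel Closed + Left-Linear + Unconditional:** The corollary on page 815 in Huet (1980), by Theorem 5.1.

## 2 Positive/Negative-Conditional Rule Systems

We recall the framework of Wirth & Gramlich (1994), as presented in Wirth (1995).

### 2.1 Terms and Substitutions

The function symbols of a many-sorted signature are divided into *constructors* and *non-constructors*. The variables are divided into *general variables* and *constructor variables*. A *pure constructor term* consists of constructors and constructor variables. Substitutions respect sorts and map constructor variables to pure constructor terms. The terms to be reduced take their variables from an arbitrary fixed set, which we suppress. We write $\equiv$ for identity of terms.

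In examples, $X,Y,Z$ are general variables, and $\mathsf{true}$, $\mathsf{false}$, $\mathsf d$ are constructors.

### 2.2 The Reduction Relation

A *rule* has the form $l=r\longleftarrow C$, where $C$ is a list of literals $u=v$, $u\neq v$, and $\mathrm{Def}\,u$. An *extra variable* of the rule is one that does not occur in $l$. The rule is a *constructor rule* if $l$ contains no non-constructor. Such a rule must not contain any non-constructor, extra variable, or literal $u\ne v$.

A *CRS* is a finite set of rules. It has *free constructors* if it has no constructor rules. It has *conservative constructors* if the conditions of its constructor rules contain no general variables.

With respect to a relation $\to$,

- $u=v$ is *fulfilled* if $u$ and $v$ are joinable, written $u\downarrow v$;
- $\mathrm{Def}\,u$ is fulfilled if $u$ reduces to a constructor ground term;
- $u\neq v$ is fulfilled if $u$ and $v$ reduce to constructor ground terms that are not joinable.

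Let $\to_0$ be the least relation that is closed under contexts and contains $l\sigma\to_0 r\sigma$ for each constructor rule with $C\sigma$ fulfilled w.r.t. $\to_0$. Let $\to_{n+1}$ consist of $\to_0$ and the steps with all rule instances whose conditions are fulfilled w.r.t. $\to_n$. We call $\to_n$ the reduction of *depth* $n$; Wirth writes $\to_{\omega+n}$. The reduction relation $\to$ is the union of the $\to_n$. The CRS is *level confluent* if each $\to_n$ is confluent.

We use two facts, cf. Lemmas 2.10–2.12 in Wirth (1995). First, $\to_n$ and fulfilledness w.r.t. $\to_n$ grow with $n$. Second, each step from a pure constructor term is a $\to_0$-step and yields a pure constructor term, which is ground if the original term is.

Standard join systems are the special case in which the rules contain only non-constructors, general variables, and equations, and no left-hand side is a variable.

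### 2.3 Critical Peaks

Let $l_i=r_i\longleftarrow C_i$ $(i=0,1)$ be variable-disjoint copies of rules, possibly of the same rule. Let $\sigma$ be a most general unifier of $l_0$ and a non-variable subterm $l_1/p$. If $t_0:=l_1[p\leftarrow r_0]\sigma$ differs from $t_1:=r_1\sigma$, we have a *critical peak*. Its *form* is $(\Lambda_0,\Lambda_1)$, where $\Lambda_i$ is $0$ for a constructor rule and $1$ otherwise. The peak is

- an *overlay* if $p$ is the root position;
- *infeasible* if no instance of $(C_0C_1)\sigma$ is fulfilled w.r.t. $\to$;
- *parallel closed* if $t_0$ reduces to $t_1$ in one parallel step with unconditional non-constructor rules;
- *complementary* if one of $C_0\sigma$, $C_1\sigma$ contains $u=v$ and the other $u\neq v$, or if one contains $q=w$ and the other $q=w'$ for distinct irreducible ground terms $w,w'$. Here literals are read symmetrically;
- *weakly complementary* if two such literals occur anywhere in $(C_0C_1)\sigma$.

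A left-linear CRS without critical peaks is called *orthogonal*.

## 3 One-Sidedness

**Definition 3.1 (Rigid, Guarded, One-Sided)**
Let $l=r\longleftarrow C$ be a non-constructor rule. A term of $C$ is *rigid* if it contains no general variable of $l$. An equation $u=v$ in $C$ is

- *guarded* if $\mathrm{Def}\,u$ or $\mathrm{Def}\,v$ occurs in $C$, or if $u$ or $v$ is an irreducible ground term;
- *one-sided* if $u$ or $v$ is rigid, and *two-sided* otherwise.

An unguarded one-sided equation is always written with a rigid side on the right, and this order is kept fixed. Guarded equations and negative literals may be read in either order.

Theorems 13.3 and 13.4 of Wirth (1995) require all equations to be guarded. A rigid term, in contrast, may contain non-constructors, extra variables of both kinds, and constructor variables of $l$.

**Definition 3.2 (Aligned)**
A critical peak of the form $(1,1)$ with unifier $\sigma$ is *aligned* if $C_0C_1$ contains two literals of one of the following kinds:

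**(a)** $u_1=v_1$ and $u_2=v_2$, where $u_1\sigma\equiv u_2\sigma$, and $v_1\sigma$, $v_2\sigma$ are distinct irreducible ground terms;

**(b)** $u_1=v_1$ and $u_2\neq v_2$, where $u_1\sigma\equiv u_2\sigma$ and $v_1\sigma\equiv v_2\sigma$, and where $u_1=v_1$ is guarded or $v_2$ is rigid in its own rule.

If all equations are guarded, "aligned" means the same as "weakly complementary". The peaks of a case distinction $l=r_0\longleftarrow u=v$, $l=r_1\longleftarrow u\neq v$ are aligned if $v$ is rigid and the literals have no extra variables.

**Example 3.3**

$$\mathsf a=\mathsf h(\mathsf a)\qquad \mathsf h(X)=\mathsf{true}\longleftarrow X=\mathsf a\qquad \mathsf h(X)=\mathsf{false}\longleftarrow X\neq\mathsf a$$

The equation is one-sided and the critical peaks are aligned, so Theorem 5.1 will give confluence. The system is not level confluent: we have $\mathsf a\to_1^*\mathsf{true}$ and $\mathsf a\to_1^*\mathsf h(\mathsf{true})$, and both results are irreducible at depth $1$.

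Note that $\mathsf a$ obtains its value $\mathsf{true}$ only by means of the equation in which it occurs. If we add $\mathrm{Def}\,\mathsf a$, or replace $\mathsf a$ by $\mathsf{true}$ in the conditions, then $\mathsf a$ has no value any more. Thus one cannot reduce one-sidedness to normality by evaluating the rigid sides.

## 4 Counterexamples for Complementary Systems

All systems in this section are left-linear and have free constructors.

**Example 4.1 (Bergstra & Klop (1986))**
*No Critical Peaks | Two-Sided | Not Terminating*

$$\mathsf b=\mathsf g(\mathsf b)\qquad\qquad \mathsf g(X)=\mathsf d\longleftarrow \mathsf g(X)=X$$

The term $\mathsf b$ reduces to the distinct irreducible terms $\mathsf d$ and $\mathsf g(\mathsf d)$.

This example needs non-termination. With complementary overlays, however, termination is no protection.

**Example 4.2**
*Complementary Overlays | Two-Sided | Terminating*

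Let $\alpha$ abbreviate $\mathsf f(\mathsf{false})$.

$$\begin{array}{ll}
\mathsf f(X)=\mathsf{true}\ \longleftarrow \mathsf g(X,\alpha)=\mathsf g(\alpha,X)\qquad & \mathsf g(X,Y)=\mathsf{true}\ \longleftarrow X=\mathsf f(Y)\\
\mathsf f(X)=\mathsf{false}\longleftarrow \mathsf g(X,\alpha)\neq\mathsf g(\alpha,X) & \mathsf g(X,Y)=\mathsf{false}\longleftarrow X\neq\mathsf f(Y)
\end{array}$$

Each step removes a non-constructor, so the system terminates. We have $\mathsf f(\alpha)\to\mathsf{true}$ and $\mathsf g(\alpha,\mathsf{false})\to\mathsf{true}$, because in both cases the two sides of the condition are identical. The first of these steps gives $\mathsf g(\mathsf{false},\alpha)\to\mathsf{false}$. Now the second rule for $\mathsf f$ gives $\alpha\to\mathsf{false}$. Hence

$$\mathsf{true}\leftarrow \mathsf f(\alpha)\to\mathsf f(\mathsf{false})\to\mathsf{false}.$$

For one-sided equations, complementarity alone does not suffice either.

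**Example 4.3**
*Complementary Overlays | One-Sided | Not Aligned | Not Terminating*

$$\begin{array}{ll}
\mathsf a=\mathsf m(\mathsf a,\mathsf{false}) & \mathsf h(X,\mathsf{false})=\mathsf{true}\ \longleftarrow X=\mathsf a\\
\mathsf m(Y,Z)=\mathsf h(\mathsf m(Z,Y),Y)\qquad & \mathsf h(\mathsf{true},Y)=\mathsf{false}\longleftarrow Y=\mathsf a
\end{array}$$

The critical peaks have the conditions $\mathsf{true}=\mathsf a$ and $\mathsf{false}=\mathsf a$. They are complementary, but the common term is the rigid side. We get

$$\mathsf m(\mathsf{false},\mathsf a)\to\mathsf h(\mathsf m(\mathsf a,\mathsf{false}),\mathsf{false})\to\mathsf{true},$$

$$\mathsf a\to\mathsf m(\mathsf a,\mathsf{false})\to\mathsf h(\mathsf m(\mathsf{false},\mathsf a),\mathsf a)\to^*\mathsf h(\mathsf{true},\mathsf a)\to\mathsf{false}.$$

So both $\mathsf m(\mathsf{false},\mathsf a)$ and $\mathsf m(\mathsf a,\mathsf{false})$ reduce to $\mathsf m(\mathsf{false},\mathsf{false})$. The distinct normal forms $\mathsf{true}$ and $\mathsf{false}$ are therefore convertible.

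Thus, even for one-sided equations, one may not simply assume confluence when refuting the conditions of a critical peak. Nor may one admit arbitrary shallow joinable peaks: the non-confluent Example 11.3 of Wirth (1995) has one-sided equations only. We do not know whether the rigidity of $v_2$ in Definition 3.2(b) can be dropped.

The first two examples do not depend on the particular equations chosen.

**Theorem 4.4 (Two-Sided Equations Destroy Confluence)**
*Let $u,v$ be distinct terms of a one-sorted signature, built from non-constructors and variables. Assume that each of them contains a general variable. Let $x_1,\dots,x_m$ be their variables, and let $\rho$ be the rule*

$$\mathsf e(x_1,\dots,x_m)=\mathsf{true}\longleftarrow u=v$$

*for a new non-constructor $\mathsf e$. Over an enriched signature there are non-confluent, left-linear CRSs with free constructors of both of the following kinds:*

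**(I)** *There are no critical peaks, and $\rho$ is the only conditional rule.*

**(II)** *The system terminates and contains $\rho$, all critical peaks are complementary overlays, and $u=v$ is the only unguarded equation.*

## 5 Criteria for Confluence

**Theorem 5.1 (Syntactic Confluence Criterion)**
*Let $R$ be a left-linear CRS with conservative constructors, such that $\to_0$ is confluent. Assume that each equation in the condition of a non-constructor rule is guarded or one-sided.*

*If each critical peak of the form $(0,1)$ or $(1,0)$ is complementary, and each critical peak of the form $(1,1)$ is aligned, infeasible, or parallel closed, then $\to$ is confluent.*

The reason for the confluence of $\to_0$ is irrelevant here, and $\to_0$ need not terminate.

**Corollary 5.2**
*A left-linear standard join system without critical peaks is confluent if, in each condition equation, one side shares no variable with the left-hand side of the rule.*

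Together with Theorem 4.4(I), Theorem 5.1 gives an exact answer for single equations. Let $u,v$ be distinct terms over non-constructors and variables of one sort, and let $\rho$ be as above. All orthogonal systems with free constructors whose only conditional rule is $\rho$ are confluent if and only if $u$ or $v$ contains no general variable.

We explain the idea of the proof. For rigid $v$, we read $u=v$ as "$u$ reduces into the set of reducts of $v$". This set is closed under reduction, and non-constructor steps inside the redex do not change it. So it can play the role of a normal form, provided that only the reduction of $u$ is counted in the depth of the step.

A literal $u\neq v$ spoils this argument. To see that it contradicts $u=v$, we need that the reducts of $v$ retain the value of $v$. That is confluence below $v$, for reductions that we have just decided not to count. We therefore demand in addition that $u$ reaches the value of $v$ by steps that are no deeper than necessary. By Example 3.3, these steps may include the very step that is being justified. The demand is thus circular, and we meet it by a greatest fixed point.

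Extra variables are rigid, so every equation can be made one-sided. *Splitting* an equation $u=v$ of a non-constructor rule means replacing it by $u=Z,\ v=Z$ for a new general variable $Z$. The new rule is logically equivalent to the old one.

The *semi-equational* reduction relation of a CRS is defined as in § 2.2, except that the equations of non-constructor rules are tested by convertibility instead of joinability.

**Theorem 5.3 (Splitting)**
*Let $R'$ result from a CRS $R$ by splitting some equations. If $R'$ satisfies the assumptions of Theorem 5.1, then its reduction relation is confluent and equal to the semi-equational reduction relation of $R$.*

*This is the case, in particular, if $R$ is left-linear, has conservative constructors, a confluent $\to_0$, and critical peaks of the form $(0,0)$ only, and if all two-sided equations are split.*

For orthogonal systems, then, conditions never need conversions of arbitrary shape. One valley is too little by Example 4.1, but two valleys joined at one peak are always enough.

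**Example 5.4 (continuing Example 4.1)**
The system

$$\mathsf b=\mathsf g(\mathsf b)\qquad\qquad\mathsf g(X)=\mathsf d\longleftarrow \mathsf g(X)=Z,\ X=Z$$

is confluent. The missing step $\mathsf g(\mathsf d)\to\mathsf d$ is now obtained with $Z\mapsto\mathsf b$.

Splitting cannot repair Example 4.2, where $\mathsf{true}$ and $\mathsf{false}$ are already convertible. Accordingly, splitting destroys the complementarity of its peaks. So Wirth's Def-literals serve two purposes. They keep conditions fulfilled under reduction, which splitting achieves as well. They also keep two-sided equality tests from making the specification inconsistent, which neither splitting nor termination achieves.

## References

Bergstra, J. A., Klop, J. W. (1986). Conditional rewrite rules: confluence and termination. *J. Computer and System Sci.* 32, 323–362.

Blanqui, F., Kirchner, C., Riba, C. (2010). On the confluence of lambda-calculus with conditional rewriting. *Theoretical Computer Sci.* 411. arXiv:1109.4353.

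Dershowitz, N., Okada, M., Sivakumar, G. (1988). Confluence of conditional rewrite systems. 1st CTRS 1987, LNCS 308, 31–44.

Gutiérrez, R., Lucas, S., Vítores, M. (2024). Proving confluence in the confluence framework with CONFident. *Fundamenta Informaticae* 192, 167–218.

Haga, R., Kagaya, Y., Aoto, T. (2023). A critical pair criterion for level-commutation of conditional term rewriting systems. FroCoS 2023.

Huet, G. (1980). Confluent reductions: abstract properties and applications to term rewriting systems. *J. ACM* 27, 797–821.

O'Donnell, M. J. (1977). *Computing in Systems Described by Equations.* LNCS 58.

Sternagel, C., Sternagel, T. (2016). Level-confluence of 3-CTRSs in Isabelle/HOL. arXiv:1602.07115.

Suzuki, T., Middeldorp, A., Ida, T. (1995). Level-confluence of conditional rewrite systems with extra variables in right-hand sides. 6th RTA, LNCS 914, 179–193.

Toyama, Y., Oyamaguchi, M. (1995). Church-Rosser property and unique normal form property of non-duplicating term rewriting systems. 4th CTRS 1994, LNCS 968.

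Wirth, C.-P. (1995). *Syntactic Confluence Criteria for Positive/Negative-Conditional Term Rewriting Systems.* SEKI Report SR-95-09. arXiv:0902.3614.

Wirth, C.-P. (2009). Shallow confluence of conditional term rewriting systems. *J. Symbolic Computation* 44, 60–98.

Wirth, C.-P., Gramlich, B. (1994). A constructor-based approach to positive/negative-conditional equational specifications. *J. Symbolic Computation* 17, 51–90.

## A Further Lemmas for Section 5

Throughout this section, $R$ satisfies the assumptions of Theorem 5.1.

An *instance* is a pair of a rule and a substitution. For a set $A$ of instances, $\to_A$ is reduction with these instances, without any test of conditions. The relation $\rightrightarrows_A$ contracts any number of $A$-redexes at parallel positions, possibly none. We use the following sets:

- $K$ consists of the instances of constructor rules whose conditions are fulfilled w.r.t. $\to$.
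- $N_0:=\emptyset$, and $N_{n+1}$ consists of the instances of non-constructor rules whose conditions are fulfilled w.r.t. $\to_n$. Let $N:=\bigcup_n N_n$.
- $U\subseteq N_1$ consists of the instances of unconditional non-constructor rules.

Since constructors are conservative, the instantiated condition terms of a constructor rule are pure constructor terms. Hence ${\to_K}={\to_0}$ and ${\to_{K\cup N_n}}={\to_n}$. Note that $N$-steps do not apply to pure constructor terms.

Two instances *overlap* if the redex of the first is the subterm of the redex of the second at a non-variable position of the second rule's left-hand side. We write $t_0$ for the result of the inner step and $t_1$ for that of the outer step. If $t_0\not\equiv t_1$, the overlap is an instance of a critical peak.

Let $D\subseteq K\cup N$. A *$D$-residual* of $(l=r\longleftarrow C,\ \sigma)$ is an instance $(l=r\longleftarrow C,\ \sigma')$ with $x\sigma\rightrightarrows_D x\sigma'$ for the variables $x$ of $l$, and $x\sigma\equiv x\sigma'$ for all other variables. We write $A/D$ for the set of $D$-residuals of the members of $A$. It contains $A$.

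**Lemma A.1 (Parallel Moves)**
*Let $A,B\subseteq K\cup N$ and $E\subseteq A\cap B$. Assume that $t_0\rightrightarrows_E t_1$ for each overlap, in either order, of a member of $A$ with a member of $B$. If $s\rightrightarrows_A t$ and $s\rightrightarrows_B t'$, then there is some $w$ with $t\rightrightarrows_{B/A}w$ and $t'\rightrightarrows_{A/B}w$.*

**Lemma A.2 (Constructor Steps)**

1. *Each overlap, in either order, of a member of $K$ with a member of $N$ has $t_0\equiv t_1$.*
2. *$K/N\subseteq K$.*
3. *$\to_0$ commutes with each $\to_n$, and hence with $\to$.*

A *value* is a constructor ground term or an irreducible ground term. Since $\to_0$ is confluent, joinability w.r.t. $\to_0$ is an equivalence on values. We call its equivalence classes simply *classes*. Each class is closed under $\to$. It either consists of constructor ground terms, and is then called a *constructor class*, or consists of one irreducible term.

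A term *has the class $\gamma$ at depth $j$* if it reduces by $\to_j^*$ to a member of $\gamma$. Lemma A.2(3) implies:

$$\text{If } t\to_0^*t', \text{ then } t \text{ and } t' \text{ have the same classes at each depth.}\tag{$*$}$$

**Definition A.3 (Family, Closed, Coherent)**
A *family of height $k$* is a chain $A=(\emptyset=A_0\subseteq\dots\subseteq A_k)$ of sets of instances of non-constructor rules. Its *level* $j$ is the relation $\to_{K\cup A_j}$. A term *reaches* a set at level $j$ if it reduces to a member of this set by steps of level $j$.

A family with $A_k\subseteq N$ is *closed* if $A_n/K\subseteq A_n$ and $A_n/A_k\subseteq A_n$ for all $n\le k$. It is *coherent* if $t_0\rightrightarrows_U t_1$ for each overlap of two members of $A_k$.

**Lemma A.4**
*Let $A$ be a closed and coherent family of height $k$ with $N_n\subseteq A_n$ for all $n\le k$. Then any two levels of $A$ commute. In particular, each level is confluent.*

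In the next definition, "level" refers to the family $A$, whereas "depth" refers to the relations $\to_j$.

**Definition A.5 (Support, Tower)**
Let $A$ be a family of height $k$, and let $1\le n\le k$. An instance $(l=r\longleftarrow C,\ \sigma)$ of a non-constructor rule is *$n$-supported in $A$* if the literals of $C$ satisfy the following:

**(S1)** For $\mathrm{Def}\,u$: The term $u\sigma$ reaches a constructor class at level $n-1$.

**(S2)** For $u\neq v$: The terms $u\sigma$ and $v\sigma$ reach two different constructor classes at level $n-1$. Each side that is rigid has its respective class also at depth $n-1$.

**(S3)** For a guarded $u=v$: The terms $u\sigma$ and $v\sigma$ reach a common class at level $n-1$.

**(S4)** For an unguarded $u=v$: The term $u\sigma$ reaches the set of $\to^*$-reducts of $v\sigma$ at level $n-1$. Moreover, whenever $v\sigma$ has a class $\gamma$ at a depth $j<k$, the term $u\sigma$ reaches $\gamma$ at level $\max\{n-1,j\}$.

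$A$ is a *tower* if, for $1\le n\le k$, each member of $A_n$ is $n$-supported in $A$.

Support does not depend on the top set $A_k$. It is preserved when $n$ or the sets $A_j$ are increased. Hence the componentwise union of all towers of height $k$ is the *greatest tower* of height $k$. Omitting the top set of a tower of height $k>0$ leaves a tower of height $k-1$.

**Lemma A.6**

1. *Each tower $A$ of height $k$ satisfies $A_k\subseteq N$.*
2. *Let $A,A'$ be families of height $k$, and let $D\subseteq K\cup N$. Assume for all $j<k$: if $t\rightrightarrows_D t'$ and $t\to^*_{K\cup A_j}w$, then there is some $w'$ with $t'\to^*_{K\cup A'_j}w'$ and $w\to^*w'$. Then each $D$-residual of an instance that is $n$-supported in $A$ is $n$-supported in $A'$.*

**Lemma A.7 (Key Lemma)**
*For each $k$, the greatest tower $A$ of height $k$ is closed and coherent, and $N_n\subseteq A_n$ for all $n\le k$.*

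## B The Proofs

We freely use that a relation which commutes with two others also commutes with their union. We also use that $\to_A$ and $\to_B$ commute if $\rightrightarrows_A$ and $\rightrightarrows_B$ have the commuting diamond property.

### Proof of Theorem 4.4

W.l.o.g. $u$ is at least as large as $v$. Then $u$ is not a subterm of $v$. For each subterm $w\not\equiv u$ of $u$ or $v$, take a new binary constructor $\mathsf c_w$. For terms $s,t$ and each subterm $w$ of $u$ or $v$, define

$$\langle w\rangle(s,t):=\begin{cases}\mathsf c_v(s,s)&\text{if } w\equiv u,\\ \mathsf c_w(s,t)&\text{if } w\not\equiv u \text{ contains a general variable},\\ \mathsf c_w(\mathsf{false},\mathsf{false})&\text{otherwise.}\end{cases}$$

For each non-variable subterm $w\equiv\varphi(w_1,\dots,w_n)$ of $u$ or $v$, take the rule

$$\varphi(\mathsf c_{w_1}(Y_1,Z_1),\dots,\mathsf c_{w_n}(Y_n,Z_n))=\langle w\rangle(Y_i,Z_i).$$

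Here $i$ is the first index such that $w_i$ contains a general variable. If there is none, the right-hand side is ground and does not depend on $i$. These rules form an orthogonal system $Q$.

Let $\theta_{s,t}$ map each $x_i$ to $\langle x_i\rangle(s,t)$. This is a substitution, because constructor variables are mapped to constructor ground terms. By induction on $w$, the system $Q$ reduces $w\theta_{s,t}$ to $\langle w\rangle(s,t)$. In particular,

$$u\theta_{s,t}\to^*\mathsf c_v(s,s)\qquad\text{and}\qquad v\theta_{s,t}\to^*\mathsf c_v(s,t).$$

Write $E(s,t)$ for the term $\mathsf e(x_1,\dots,x_m)\theta_{s,t}$. In the presence of $Q$ and $\rho$, we have $E(s,t)\to\mathsf{true}$ whenever $s\downarrow t$.

**(I)** We adapt Example 4.1. Take $Q$, $\rho$, and, for new non-constructors $\mathsf b$ and $\mathsf g$, the rules

$$\mathsf b=\mathsf g(\mathsf b)\qquad\qquad\mathsf g(Y)=E(Y,\mathsf g(Y)).$$

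There are no critical peaks. We have $\mathsf b\to^*E(\mathsf b,\mathsf g(\mathsf b))\to\mathsf{true}$, and hence also $\mathsf b\to^*\mathsf g(\mathsf{true})$. It remains to show that $\mathsf g(\mathsf{true})$ does not reduce to $\mathsf{true}$.

Let $\rightsquigarrow$ be reduction with the unconditional rules. It is confluent by orthogonality. We do not have $\mathsf g(\mathsf{true})\rightsquigarrow^*\mathsf{true}$, because the first step puts $\mathsf e$ on top, where it stays.

Let $\theta:=\theta_{\mathsf{true},\mathsf g(\mathsf{true})}$. Let $T$ be the set of $\rightsquigarrow^*$-reducts of $\mathsf g(\mathsf{true})$, $u\theta$, and $v\theta$. It suffices to show that $\rho$ applies to no term of $T$.

By induction on reductions, each term of $T$ has three properties. It does not contain $\mathsf b$. Each subterm with top symbol $\mathsf g$ is $\mathsf g(\mathsf{true})$. Each subterm with top symbol $\mathsf e$ is $\mathsf e(x_1,\dots,x_m)\theta'$ for some $\theta'$ with $x_i\theta\rightsquigarrow^*x_i\theta'$ for all $i$.

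Suppose that $\rho$ applies to such a subterm, and choose the depth $n$ of this step minimal over all of $T$. Then $u\theta'$ and $v\theta'$ belong to $T$ and are joinable at depth $n-1$. By minimality, they are joinable by $\rightsquigarrow$. So $\mathsf c_v(\mathsf{true},\mathsf{true})$ and $\mathsf c_v(\mathsf{true},\mathsf g(\mathsf{true}))$ are convertible by $\rightsquigarrow$. Confluence of $\rightsquigarrow$ gives $\mathsf g(\mathsf{true})\rightsquigarrow^*\mathsf{true}$, a contradiction.

**(II)** For a new non-constructor $\mathsf f$, let $\alpha:=\mathsf f(\mathsf{false})$ and

$$q(Y):=E\big(E(Y,\mathsf f(\alpha)),\,E(\alpha,\mathsf f(Y))\big).$$

Take $Q$, $\rho$, and the rules

$$\begin{array}{l}
\mathsf e(x_1,\dots,x_m)=\mathsf{false}\longleftarrow u\neq v,\\
\mathsf f(Y)=\mathsf{true}\ \longleftarrow q(Y)=\mathsf{true},\\
\mathsf f(Y)=\mathsf{false}\longleftarrow q(Y)=\mathsf{false}.
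\end{array}$$

All critical peaks are complementary overlays. Each left-hand side has a non-constructor on top, and each right-hand side consists of constructors and variables of the left-hand side. So a lexicographic path ordering with the non-constructors above the constructors shows termination.

The first new rule gives $E(\mathsf{false},\mathsf{true})\to\mathsf{false}$. The two arguments of the outer $E$ in $q(\alpha)$ are identical. Hence $q(\alpha)\to\mathsf{true}$, and so $\mathsf f(\alpha)\to\mathsf{true}$. Therefore

$$q(\mathsf{false})\equiv E\big(E(\mathsf{false},\mathsf f(\alpha)),E(\alpha,\alpha)\big)\to^*E\big(E(\mathsf{false},\mathsf{true}),\mathsf{true}\big)\to^*\mathsf{false}.$$

This gives $\alpha\to\mathsf{false}$, and then $\mathsf f(\alpha)\to\mathsf f(\mathsf{false})\to\mathsf{false}$. So $\mathsf f(\alpha)$ has two distinct normal forms. **Q.e.d. (Theorem 4.4)**

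### Proof of Theorem 5.1

A divergence $t\leftarrow^*s\to^*t'$ uses only steps of $\to_k$ for some $k$. Let $A$ be the greatest tower of height $k$. By Lemmas A.7 and A.6(1),

$${\to_k}\ \subseteq\ {\to_{K\cup A_k}}\ \subseteq\ {\to}.$$

The middle relation is confluent by Lemmas A.7 and A.4. Hence $t\downarrow t'$. **Q.e.d. (Theorem 5.1)**

Corollary 5.2 is the special case in which all symbols of the rules are non-constructors.

### Proof of Theorem 5.3

Let $\to$ be the reduction relation of $R'$, which is confluent by Theorem 5.1. Let $\Rightarrow$ be the semi-equational relation of $R$. The constructor rules, and hence the constructor steps, are the same for both. We show both inclusions by induction on the depth. The literals $\mathrm{Def}\,u$ and $u\ne v$ are transferred directly by the induction hypothesis.

For ${\to}\subseteq{\Rightarrow}$: Each of $u\sigma\downarrow v\sigma$ and $u\sigma\downarrow Z\sigma\downarrow v\sigma$ implies that $u\sigma$ and $v\sigma$ are convertible.

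For ${\Rightarrow}\subseteq{\to}$: If $u\sigma$ and $v\sigma$ are convertible by $\to$, they are joinable. This fulfills an equation that has not been split. It fulfills a split one after we set $Z\sigma:=u\sigma$.

For the last statement, note that splitting changes neither left-hand sides, nor right-hand sides, nor constructor rules. **Q.e.d. (Theorem 5.3)**

### Proof of Lemma A.1

Let $\Pi_0$ and $\Pi_1$ be the sets of positions of the two steps. Let $\Omega$ be the set of those positions of either step that lie at or below a position of the other step. We use induction on the pair consisting of $\sum_{p\in\Omega}|s/p|$ and $|s|$, where $|\cdot|$ is the size of a term.

If neither step contracts the root, we apply the induction hypothesis to the arguments of $s$. Otherwise, by symmetry, let $s\equiv l\sigma$ and $t\equiv r\sigma$ for a member of $A$. Then $\Omega=\Pi_1$.

*The variable overlap case: No position of $\Pi_1$ is a non-variable position of $l$.* Since $l$ is linear, $t'\equiv l\sigma'$ for a $B$-residual with substitution $\sigma'$. Take $w:=r\sigma'$.

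*The critical peak case: Some $p\in\Pi_1$ is a non-variable position of $l$.* Let $t_0$ result from $s$ by contracting the redex at $p$ only. Then $t_0\rightrightarrows_E t$ by assumption, and $t_0\rightrightarrows_B t'$ at the positions $\Pi_1\setminus\{p\}$. For this new divergence, the positions in $\Omega$ are parallel, and each lies at or below a position of $\Pi_1\setminus\{p\}$. So the sum has decreased. As $E\subseteq A$, the induction hypothesis applies. **Q.e.d. (Lemma A.1)**

### Proof of Lemma A.2

**1.** Otherwise the overlap is an instance of a complementary critical peak whose conditions are fulfilled. One of the two complementary literals belongs to the constructor rule. So it is an equation between pure constructor terms, and all reductions from these terms are $\to_0$-reductions.

If the literals are $u=v$ and $u\neq v$, two non-joinable terms are convertible by $\to_0$. If they are $q=w$ and $q=w'$, then $q$ has two distinct normal forms w.r.t. $\to_0$. Both contradict the confluence of $\to_0$.

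**2.** The condition of a constructor rule contains constructor variables only. Their instances are not changed by $N$-steps.

**3.** Suppose that $N_n/K\subseteq N_n$. By (1), (2), and Lemma A.1 with $E=\emptyset$, the relation $\to_K$ commutes with $\to_{N_n}$. As it is confluent, it also commutes with $\to_n$. So it suffices to show $N_n/K\subseteq N_n$ by induction on $n$. The case $n=0$ is trivial.

Let an instance with substitution $\sigma$ belong to $N_{n+1}$, and let $\sigma'$ be the substitution of a $K$-residual. By the induction hypothesis, $\to_0$ commutes with $\to_n$. So for each condition term $u$ and each reduction $u\sigma\to_n^*w$, there is some $w'$ with $u\sigma'\to_n^*w'$ and $w\to_0^*w'$.

For an equation, we take for $w$ a common reduct of both sides. The two resulting terms $w'$ are joinable by confluence of $\to_0$. For the other literals, we use that reducts of constructor ground terms are constructor ground terms, and that reducts of non-joinable terms are non-joinable. **Q.e.d. (Lemma A.2)**

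### Proof of Lemma A.4

For $i,j\ge1$, we have $U\subseteq A_i\cap A_j$. By coherence, Lemma A.1 applies with $E=U$. By closedness, it shows that $\to_{A_i}$ and $\to_{A_j}$ commute. By Lemma A.2(1,2), Lemma A.1 with $E=\emptyset$ shows in the same way that $\to_K$ and $\to_{A_j}$ commute. Finally, $\to_K$ commutes with itself. The lemma follows by taking unions. **Q.e.d. (Lemma A.4)**

### Proof of Lemma A.6

**1.** We show $A_n\subseteq N$ by induction on $n$. By the induction hypothesis, the steps of level $n-1$ are $\to$-steps. So (S1)–(S4) imply that each literal is fulfilled w.r.t. $\to$. Only finitely many steps are involved, so the literals are fulfilled at some finite depth.

**2.** Let $\sigma$ and $\sigma'$ be the substitutions of the instance and of its residual. For each condition term $u$, we have $u\sigma\rightrightarrows_D u\sigma'$. Hence, if $u\sigma$ reaches a $\to$-closed set at a level $j<k$ of $A$, then $u\sigma'$ reaches the same set at level $j$ of $A'$. This covers (S1), (S3), and the first part of (S2).

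Now let $v$ be rigid. Among its variables, only the constructor variables of the left-hand side can have been changed. So $v\sigma\to_0^*v\sigma'$. By $(*)$, the terms $v\sigma$ and $v\sigma'$ have the same classes at each depth. This covers the second parts of (S2) and (S4).

For the first part of (S4), we already know that $u\sigma'$ reduces at level $n-1$ of $A'$ to some reduct $w'$ of $v\sigma$. By Lemma A.2(3), there is some $w''$ with $w'\to_0^*w''$ and $v\sigma'\to^*w''$. The additional $\to_0$-steps belong to every level. **Q.e.d. (Lemma A.6)**

### Proof of Lemma A.7

We use induction on $k$. The case $k=0$ is trivial. Let $k>0$, and let $A$ and $B$ be the greatest towers of the heights $k$ and $k-1$. Then $A_n\subseteq B_n$ for $n<k$, and $A_k\subseteq N$ by Lemma A.6(1).

**Claim 1:** *$N_n\subseteq A_n$ for all $n\le k$, and any two levels $i,j<k$ of $A$ commute.*

*Proof of Claim 1:* Let $(G_0,\dots,G_{k-1})$ be the least closed family of height $k-1$ with $A_n\cup N_n\subseteq G_n$ for all $n<k$. By the induction hypothesis, $B$ is such a family. So $G_n\subseteq B_n$, and our family is coherent. By Lemma A.4, any two of its levels commute.

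Put $G_k:=G_{k-1}\cup N_k$. We show that $G=(G_0,\dots,G_k)$ is a tower of height $k$.

First, for $n<k$, the members of $A_n$ are $n$-supported in $G$, because they are $n$-supported in $A$.

Second, let $1\le n\le k$, and consider a member of $N_n$ with substitution $\sigma$. Its literals are fulfilled at depth $n-1$. For $j<k$, the relation $\to_j$ is contained in level $j$ of $G$, and this level is confluent.

- (S1), (S2), and the first part of (S4) are immediate.
- For (S3), one side has a class at depth $n-1$, by its Def-literal or because it is a value. The two sides are joinable at depth $n-1$. By confluence of level $n-1$, the other side reaches the same class.
- For the second part of (S4), let $v\sigma$ have the class $\gamma$ at depth $j<k$. At level $\max\{n-1,j\}$, the term $v\sigma$ reaches $\gamma$ and is joinable with $u\sigma$. By confluence of this level, $u\sigma$ reaches $\gamma$.

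Third, since the levels below $k$ commute, Lemma A.6(2) applies with $G$ for both families and with $D=K$ or $D=G_{k-1}$. So these residuals of an $n$-supported instance are $n$-supported again.

Consequently, for $n<k$, the $n$-supported members of the sets $G_n$ form a closed family that contains $A_n\cup N_n$. By minimality, all members of $G_n$ are $n$-supported. Then all members of $G_k$ are $k$-supported, and $G$ is a tower.

As $A$ is the greatest tower, $G_n\subseteq A_n$ for all $n\le k$. Hence $N_n\subseteq A_n$ for $n\le k$, and $G_n=A_n$ for $n<k$. *Q.e.d. (Claim 1)*

**Claim 2:** *$A$ is coherent.*

*Proof of Claim 2:* Consider an overlap of two members of $A_k$ with $t_0\not\equiv t_1$. It is an instance of a critical peak of the form $(1,1)$. This peak is not infeasible, because $A_k\subseteq N$. If it is parallel closed, then $t_0\rightrightarrows_U t_1$.

It remains to refute that the peak is aligned. Both instances are $k$-supported. Level $k-1$ is confluent by Claim 1, so a term reaches at most one class at this level. All reductions below are of level $k-1$.

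In case (a) of Definition 3.2, the instantiated literals are $q=w$ and $q=w'$, with distinct irreducible ground terms $w,w'$. If the first equation is unguarded, $q$ reduces to $w$ by (S4). If it is guarded, $q$ reaches the class of $w$ by (S3), and all members of this class reduce to $w$ by $\to_0$. In the same way, $q$ reduces to $w'$. This contradicts confluence.

In case (b), the instantiated literals are $s=t$ and $s\neq t$. By (S2), the terms $s$ and $t$ reach different classes $\gamma$ and $\delta$. If the equation is guarded, they also reach a common class by (S3), a contradiction. Otherwise $v_2$ is rigid. By (S2), the term $t$ then has the class $\delta$ at depth $k-1$. By the second part of (S4) with $j=k-1$, the term $s$ reaches $\delta$ as well as $\gamma$, again a contradiction. *Q.e.d. (Claim 2)*

**Claim 3:** *$A_n/K\subseteq A_n$ for all $n\le k$, and $A_k/A_{k-1}\subseteq A_k$.*

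*Proof of Claim 3:* For $n<k$, the first inclusion holds because $A_n=G_n$. By Claim 1, Lemma A.6(2) applies with $A$ for both families and with $D=K$ or $D=A_{k-1}$. So all members of $A_k/K$ and of $A_k/A_{k-1}$ are $k$-supported in $A$. Adding them to $A_k$ yields a tower. As $A$ is the greatest tower, they already belong to $A_k$. *Q.e.d. (Claim 3)*

**Claim 4:** *$A_n/A_k\subseteq A_n$ for all $n\le k$.*

*Proof of Claim 4:* Define a family $A'$ by $A'_n:=A_n/A_k$. It suffices to show that $A'$ is a tower. For this, we verify the assumption of Lemma A.6(2) with $D=A_k$.

Let $j<k$, and suppose that $t\rightrightarrows_{A_k}t'$ and $t\to_{K\cup A_j}s$. We apply Lemma A.1:

- If the step to $s$ is a $K$-step, we take $E=\emptyset$ and use Lemma A.2(1). We get some $s'$ with $t'\rightrightarrows_{K/A_k}s'$ and $s\rightrightarrows_{A_k/K}s'$.
- If it is an $A_j$-step, we take $E=U$ and use Claims 1 and 2. We get some $s'$ with $t'\rightrightarrows_{A_j/A_k}s'$ and $s\rightrightarrows_{A_k/A_j}s'$.

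By Lemma A.2(2) and Claim 3, in both cases

$$t'\to^*_{K\cup A'_j}s'\qquad\text{and}\qquad s\rightrightarrows_{A_k}s'.$$

The second step is again a single parallel $A_k$-step. So we can repeat the argument along any reduction $t\to^*_{K\cup A_j}w$. This yields some $w'$ with $t'\to^*_{K\cup A'_j}w'$ and $w\rightrightarrows_{A_k}w'$. As $A_k\subseteq N$, we have $w\to^*w'$.

By Lemma A.6(2), each member of $A'_n$ is $n$-supported in $A'$. Thus $A'$ is a tower, and $A'_n\subseteq A_n$ for all $n\le k$. *Q.e.d. (Claim 4)*

Claims 3 and 4 say that $A$ is closed. Claims 1 and 2 give the remaining statements. **Q.e.d. (Lemma A.7)**
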